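\documentclass[11pt, a4paper]{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[cm]{fullpage}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{A short proof of the risk bound for post-selection estimation of signal sizes in Gaussian samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider estimating a sparse vector of Gaussian means by Benjamini-Hochberg selection followed by conditional maximum likelihood. \citet{RTT} bounded the worst case $\ell_r$ risk of this procedure by an explicit multiple of the minimax risk over three kinds of sparsity balls. Their proof rests on two long analyses, one of hard and one of soft thresholding. We prove their theorem directly, with a smaller constant, from Gaussian tail estimates and Bernstein's inequality. One argument covers all the losses and parameter spaces, and it never has to locate the random threshold.

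A few more lines show that the procedure is asymptotically minimax when the limiting false discovery rate is at most $1/2$, a tightening that those authors expected to hold.
\end{abstract}

\section{Introduction}\label{sec:intro}
Large scale studies measure many effects at once and report the few that stand out. The usual model for such data is
\begin{equation}\label{eq:model}
y_i = \mu_i + z_i, \qquad i = 1, 2, \dots, n,
\end{equation}
where the $z_i$ are independent $N(0,1)$ variables and most of the $\mu_i$ are zero or small.

An observation that stands out has often been helped by its error, so it overstates its mean. To correct this winner's curse, \citet{RTT} maximize the likelihood of $y_i$ conditional on $|y_i|$ exceeding the selection threshold $\lambda$. Write $\phi$ for the standard Gaussian density and $\tilde\Phi$ for its upper tail. Their truncated Gaussian (TN) estimate of $\mu_i$ is zero if $|y_i| \leq \lambda$, and otherwise is the solution $\theta$ of
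\begin{equation}\label{eq:tn}
y_i = \theta + h_\lambda(\theta), \qquad
h_\lambda(\theta) = \frac{\phi(\lambda - \theta) - \phi(\lambda + \theta)}{\tilde\Phi(\lambda - \theta) + \tilde\Phi(\lambda + \theta)}.
\end{equation}
Their main theorem says that, when $\lambda$ is chosen by the false discovery rate (FDR) procedure of \citet{BH}, the worst case risk over a sparsity ball is within an explicit factor of the minimax risk.

We give a short, self-contained proof. The idea is to fix a deterministic level $t$ close to the minimax threshold, and to regard a discovery as false unless its mean has magnitude nearly $t$ or more. Up to negligible terms, coordinate $i$ then contributes at most $\min\{|\mu_i|, t\}^r$ to the loss, and each false discovery adds $t^r$. The first contributions sum to at most the minimax risk. The second are controlled because, even in this wider sense, at most about a fraction $q$ of the discoveries are false.

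Section~\ref{sec:previous} reviews earlier work. Section~\ref{sec:risk} states the risk bound and the three lemmas behind it, Section~\ref{sec:tight} tightens the constant, and Section~\ref{sec:discussion} concludes. The appendices contain the complete proofs.

\section{Previous work}\label{sec:previous}
Three lines of research bear on the theorem: hard thresholding at the FDR threshold, continuous alternatives to it, and the evaluation of the minimax risk.

\subsection{Hard thresholding and penalized estimators}
\citet{ABDJ} find the asymptotic worst case risk of FDR hard thresholding in a paper of seventy pages. They confine the number of discoveries to a narrow interval depending on $\mu$, analyze a penalized estimator adapted to the loss, and transfer the conclusion to the FDR rule. \citet{WZ} carry the penalized approach further. \citet{RTT} show that the TN estimator lies between soft and hard thresholding. They then invoke both the risk theorem of \citet{ABDJ} and its bounds on the number of discoveries.

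\subsection{Continuous threshold estimators}
\citet{JZ} prove asymptotic minimaxity under squared error loss for a class of Lipschitz rules between soft and hard thresholding, using Gaussian concentration. The TN rule jumps at the threshold and is not in this class, but their result for soft thresholding is the second input of \citet{RTT} when $r = 2$. \citet{SC} prove asymptotic minimaxity of another continuous estimator, SLOPE, for squared error loss on nearly black vectors. They also point out that $k$ signals and a false discovery proportion of at most $q$ allow at most $qk/(1-q)$ false discoveries. We use the same arithmetic.

\subsection{The minimax risk}
The asymptotic minimax risk is due to \citet{DJ} for strong balls and \citet{J94} for weak balls; see also \citet{Z}. We need only the lower bound. We reprove it using the standard prior with one spike in each of many independent blocks, described in \citet{Jbook}.\\

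Our proof shares two devices with \citet{ABDJ}: sorting the means by size, and applying exponential inequalities to counts of threshold exceedances. It needs no penalized estimator, no lower bound on the number of discoveries and no continuity of the rule. None of the results above is assumed.

\section{A direct bound on worst case risk over sparsity balls}\label{sec:risk}
Let $q_n \in (0,1)$ be the FDR parameter, and define $t_1 > \dots > t_n > 0$ by $2\tilde\Phi(t_k) = q_nk/n$. Order the data as $|y|_{(1)} \geq \dots \geq |y|_{(n)}$, and let $\hat k$ be the largest $k$ with $|y|_{(k)} \geq t_k$, or zero if there is none. The threshold is $\hat t = t_{\hat k \vee 1}$, and the set of discoveries $D = \{i : |y_i| \geq \hat t\}$ has $\hat k$ elements. The TN estimator with $\lambda = \hat t$ is denoted $\hat\mu^{TN}$.

Fix $0 \leq p < r \leq 2$. The parameter space $\Theta_n$ is one of the following, each listed with a size $N$ and a constant $u$:
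\begin{enumerate}
\item Nearly black vectors ($p = 0$): $\{\mu : \|\mu\|_0 \leq N\}$, with $N = n\eta_n$ and $u = 1$.
\item The weak $\ell_p$ ball: $\{\mu : |\mu|_{(k)} \leq (N/k)^{1/p} \text{ for all } k\}$, with $N = n(C\eta_n)^p$ for a fixed $C > 0$, and $u = 1 - p/r$.
\item The strong $\ell_p$ ball: $\{\mu : \sum_i |\mu_i|^p \leq N\}$, with $N = n\eta_n^p$ and $u = 1$.
\end{enumerate}
As usual, $\eta_n^p$ is read as $\eta_n$ when $p = 0$. The minimax risk is $R_n(\Theta_n) = \inf_{\hat\mu}\sup_{\mu \in \Theta_n} E\|\hat\mu - \mu\|_r^r$.

Call an estimator \emph{squeezed} if it lies coordinatewise between soft and hard thresholding at $\hat t$. That is, $\hat\mu_i = 0$ for $i \notin D$, while for $i \in D$ the estimate $\hat\mu_i$ lies between $0$ and $y_i$ and within $\hat t$ of $y_i$. In the latter case the error $\hat\mu_i - \mu_i$ lies between $-\mu_i$ and $z_i$. Every squeezed estimator therefore satisfies
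\begin{align}
|\hat\mu_i - \mu_i| &\leq \max\big\{|\mu_i|,\ |z_i|\, I\{i \in D\}\big\}, \label{eq:small}\\
|\hat\mu_i - \mu_i| &\leq d_i + |z_i|, \qquad \text{where } d_i = |y_i - \hat\mu_i| \leq |y_i| \wedge \hat t. \label{eq:large}
\end{align}
Applying \eqref{eq:small} to the small means and \eqref{eq:large} to the large ones leads to the following theorem.

\begin{theorem}\label{theo:risk}
In model \eqref{eq:model}, suppose that $q_n \to q \in [0,1)$, that $q_n \geq \gamma/\log n$, and that $\eta_n^p \in [n^{-1}\log^5 n,\ n^{-\delta}]$, where $\gamma, \delta > 0$. Then $\hat\mu^{TN}$ is squeezed, and every squeezed estimator satisfies
\[
\sup_{\mu \in \Theta_n} E\|\hat\mu - \mu\|_r^r \leq R_n(\Theta_n)\left[1 + \frac{uq}{1-q} + o(1)\right] \qquad \text{as } n \to \infty.
\]
\end{theorem}

Theorem 5.1 of \citet{RTT} is this bound for $\hat\mu^{TN}$, under the same hypotheses, with $1 + uq/(1-q)$ replaced by
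\[
2^{(r-1)_+}\left[1 + \frac{u}{1-q} + u\frac{(2q-1)_+}{1-q}\right] \ \text{ if } r < 2,
\qquad
2 + u\frac{(2q-1)_+}{1-q} \ \text{ if } r = 2.
\]
The first constant exceeds ours because $q < 1$. The second is at least ours because $u \leq 1$ and $q/(1-q) = 1 + (2q-1)/(1-q)$. So Theorem~\ref{theo:risk} contains their theorem in full.

The proof, in Appendix~\ref{app:risk}, uses three lemmas. The first is Lemma 5.2 of \citet{RTT}, for which Appendix~\ref{app:squeeze} gives a shorter proof.

\begin{lemma}\label{lemma:squeeze}
The estimator $\hat\mu^{TN}$ is squeezed.
\end{lemma}

For the other two, assume the hypotheses of the theorem and set
\[
\tau = \sqrt{2\log(n/N)}, \qquad k_n = N\tau^{-p}, \qquad \epsilon = \tau^{-1/2}, \qquad m = \lceil \epsilon k_n \rceil, \qquad t = t_m.
\]
Here $\tau$ is the minimax threshold and $k_n$ is the number of means of size $\tau$ that the ball can hold. Define the set of large means, and the numbers of true and false discoveries, by
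\[
S = \{i : |\mu_i| > (1-\epsilon)t\}, \qquad T = |D \cap S|, \qquad V = |D \setminus S|.
\]
From here on $n$ is large, and all $o(\cdot)$ and $O(\cdot)$ terms are deterministic and uniform over $\mu \in \Theta_n$.

\begin{lemma}\label{lemma:false}
$E[V] \leq \dfrac{q}{1-q}E[T] + o(k_n)$.
\end{lemma}

\begin{lemma}\label{lemma:lower}
$R_n(\Theta_n) \geq (1 - o(1))\,k_n\tau^r/u$.
\end{lemma}

These are proved in Appendices~\ref{app:false} and~\ref{app:lower}. We close the section with the elementary facts used in the proofs. For $Z \sim N(0,1)$ and fixed $a \geq 0$,
\begin{equation}\label{eq:tail}
P(|Z| \geq x) \leq e^{-x^2/2} \ \ (x \geq 0), \qquad
E\big[|Z|^a I\{|Z| \geq x\}\big] \sim 2x^{a-1}\phi(x) \ \ (x \to \infty).
\end{equation}
If $X$ is a sum of independent indicators with $E[X] \leq k$, and $0 < \epsilon \leq 1$, Bernstein's inequality gives
\begin{equation}\label{eq:bernstein}
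P\big(X > E[X] + \epsilon k\big) \leq e^{-\epsilon^2k/3}.
\end{equation}
The hypotheses give $\tau^2 \asymp \log n$ and $k_n \geq c\log^4 n$ for some $c > 0$. They also give $\log(n/(q_nm)) = \tau^2/2 + O(\log\log n)$. Together with \eqref{eq:tail}, this yields
\begin{equation}\label{eq:scales}
t \sim \tau, \qquad t_1 = O(\tau), \qquad m = o(k_n), \qquad ne^{-\epsilon^2m/3} \leq 1/n.
\end{equation}
Finally, for all $\mu \in \Theta_n$ and $x > 0$,
\begin{equation}\label{eq:ball}
\#\{i : |\mu_i| > x\} \leq Nx^{-p}, \qquad \sum_i (|\mu_i| \wedge x)^r \leq Nx^{r-p}/u.
\end{equation}
The first bound follows from the definitions. So does the second, except on the weak ball, where we integrate the first to get $\int_0^x rv^{r-1}Nv^{-p}\,dv = Nx^{r-p}/u$. In particular,
\begin{equation}\label{eq:S}
T \leq |S| \leq (1 + o(1))k_n.
\end{equation}

\section{Tightening the constant}\label{sec:tight}
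\citet{RTT} suggest that their bound can be improved to the one known for hard thresholding. This is not needed for Theorem~\ref{theo:risk}, but it follows from the same proof. The additional observation is that the TN rule shrinks very little unless $|y_i|$ is close to the threshold, so most true discoveries cost almost nothing.

\begin{theorem}\label{theo:tight}
Under the hypotheses of Theorem~\ref{theo:risk}, both $\hat\mu^{TN}$ and hard thresholding at $\hat t$ satisfy
\[
\sup_{\mu \in \Theta_n} E\|\hat\mu - \mu\|_r^r \leq R_n(\Theta_n)\left[1 + u\frac{(2q-1)_+}{1-q} + o(1)\right].
\]
In particular, $\hat\mu^{TN}$ is asymptotically minimax when $q \leq 1/2$.
\end{theorem}

For hard thresholding this is the upper bound in Theorem 1.1 of \citet{ABDJ}. The proof is in Appendix~\ref{app:tight}.

\section{Discussion}\label{sec:discussion}
We have derived the risk bound of \citet{RTT} from two properties of Benjamini-Hochberg selection. The first is deterministic: a squeezed estimator moves fewer than $m$ observations by more than $t_m$. This is why the threshold need not be located. The second is that the false discovery proportion is still controlled when all means below $(1-\epsilon)t$ are counted as nulls.

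We have kept the original range of sparsity, which is narrower than the one \citet{JZ} reach for Lipschitz rules. We also do not claim that $\hat\mu^{TN}$ attains the constant of Theorem~\ref{theo:tight} when $q > 1/2$.

\appendix

\section{Proof of Lemma~\ref{lemma:squeeze}}\label{app:squeeze}
Let $\lambda > 0$ and $\theta \geq 0$. Since $\phi(\lambda + v) \leq \phi(\lambda - v)$ for $v \geq 0$,
\[
0 \leq \phi(\lambda - \theta) - \phi(\lambda + \theta)
= \int_{-\theta}^{\theta}(\lambda + v)\phi(\lambda + v)\,dv
\leq \lambda\int_{-\theta}^{\theta}\phi(\lambda + v)\,dv
\leq \lambda\tilde\Phi(\lambda - \theta).
\]
Thus the continuous odd function $h_\lambda$ takes values in $[0, \lambda]$ on $[0, \infty)$. Hence \eqref{eq:tn} has a solution, and any solution lies between $0$ and $y_i$ and within $\lambda$ of $y_i$. \qed

\section{Proof of Lemma~\ref{lemma:false}}\label{app:false}
Let $V_k = \#\{i \notin S : |y_i| \geq t_k\}$, and first take $k = m$. If $|\mu_i| \leq t^{-2}$, then $|y_i| \geq t$ requires $|z_i| \geq t - t^{-2}$. By \eqref{eq:ball} there are at most $Nt^{2p}$ other indices outside $S$, and for them it requires $|z_i| \geq \epsilon t$. So
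\[
E[V_m] \leq nP(|Z| \geq t - t^{-2}) + Nt^{2p}e^{-\epsilon^2t^2/2} = (q + o(1))m.
\]
Indeed, by \eqref{eq:tail} the first term is asymptotic to $nP(|Z| \geq t) = q_nm$. The second is $o(m)$, because $Nt^{2p}/m$ is bounded by a power of $\tau$ while $\epsilon^2t^2 \sim \tau$.

The density of $|y_i|$ relative to that of $|Z|$ is $e^{-\mu_i^2/2}\cosh(\mu_ix)$, which is nondecreasing in $x \geq 0$. Hence so is its average over a tail, $P(|y_i| \geq x)/P(|Z| \geq x)$. As $P(|Z| \geq t_k) = q_nk/n$, it follows that $E[V_k]/k$ is nonincreasing in $k$.

Put $q' = E[V_m]/m + \epsilon$, so that $q' \leq q + o(1) < 1$. By \eqref{eq:bernstein}, \eqref{eq:scales} and a union bound, with probability at least $1 - 1/n$ we have $V_k \leq q'k$ for all $m \leq k \leq n$. On this event
\[
V \leq V_{\hat k \vee m} \leq q'(\hat k + m) = q'(V + T + m),
\]
and off it $V \leq n$. Therefore $(1 - q')E[V] \leq q'E[T] + m + 1$. The lemma follows from $m + 1 = o(k_n)$ and \eqref{eq:S}. \qed

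\section{Proof of Lemma~\ref{lemma:lower}}\label{app:lower}
Take $\lfloor N \rfloor$ disjoint blocks, each of $b = \lfloor n/N \rfloor \geq e^{\tau^2/2}/2$ coordinates. Independently in each block $j$, give one uniformly chosen coordinate the mean $a_j$, and set all other means to zero. For $j \leq k_n$ take $a_j = (1 - 2\epsilon)\tau$. For $j > k_n$ take $a_j = (1 - 2\epsilon)\tau(k_n/j)^{1/p}$ on the weak ball, and $a_j = 0$ on the other two. Every such vector lies in $\Theta_n$, and
\[
\sum_j a_j^r \sim k_n\tau^r/u.
\]
On the weak ball this uses $N/k_n \to \infty$ and $1 + \int_1^\infty x^{-r/p}\,dx = 1/u$. Since the worst case risk is at least the average risk, it suffices to show that a block of height $a > 0$ contributes at least $(1 - o(1))a^r$ to the latter, uniformly over blocks and estimators.

Let $J$ be the position of the spike in the block, and let $G$ be the set of indices in the block with $|\hat\mu_i| > \epsilon a$. Consider the event
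\[
A = \{J \in G,\ |G| \leq 1 + \epsilon^{-r}\}.
\]
Off $A$, either the error at $J$ is at least $(1-\epsilon)a$, or more than $\epsilon^{-r}$ zero means have error above $\epsilon a$. In both cases the loss in the block is at least $(1-\epsilon)^ra^r$. It remains to show that $P(A) \to 0$.

Let $P_0$ be the joint law of $(J, y)$ when this one spike is deleted. Under $P_0$ the position $J$ is independent of $y$, so $P_0(A) \leq (1 + \epsilon^{-r})/b$. Also $dP/dP_0 = e^{ay_J - a^2/2} \leq e^{y_J^2/2}$. Splitting according to whether $|y_J| > (1-\epsilon)\tau$, and using $a \leq (1 - 2\epsilon)\tau$, we get
\[
P(A) \leq P(|Z| > \epsilon\tau) + e^{(1-\epsilon)^2\tau^2/2}P_0(A)
\leq e^{-\epsilon^2\tau^2/2} + 2(1 + \epsilon^{-r})e^{-\epsilon\tau^2/2}.
\]
This tends to zero because $\epsilon = \tau^{-1/2}$. \qed

\section{Proof of Theorem~\ref{theo:risk}}\label{app:risk}
Lemma~\ref{lemma:squeeze} gives the first assertion. Now let $\hat\mu$ be any squeezed estimator.

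\emph{Small means.} For $i \notin S$, inequality \eqref{eq:small} gives
\[
|\hat\mu_i - \mu_i|^r \leq |\mu_i|^r + t^rI\{i \in D\} + |z_i|^rI\{|z_i| > t\}.
\]
By \eqref{eq:tail}, the last terms have total expectation at most $(1 + o(1))q_nmt^r = o(k_n\tau^r)$.

\emph{Large means.} For $i \in S$, inequality \eqref{eq:large} and $d_i + |z_i| \leq \max\{d_i/(1-\epsilon),\ |z_i|/\epsilon\}$ give
\[
|\hat\mu_i - \mu_i|^r \leq (1-\epsilon)^{-r}d_i^r + \epsilon^{-r}|z_i|^r.
\]
By \eqref{eq:S}, the last terms have total expectation $O(k_n\tau^{r/2})$. Next, $d_i \leq |y_i| \wedge \hat t \leq t_1$, and fewer than $m$ of the $d_i$ exceed $t$. Indeed, if $\hat k \geq m$ then $\hat t \leq t$, and if $\hat k < m$ then $|y|_{(m)} < t$. Hence
\[
\sum_{i \in S}d_i^r \leq \sum_{i \in S}(d_i \wedge t)^r + mt_1^r.
\]
By \eqref{eq:scales} and \eqref{eq:S}, the two terms on the right are $O(k_n\tau^r)$ and $o(k_n\tau^r)$. So the factor $(1-\epsilon)^{-r}$ adds only $o(k_n\tau^r)$.

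\emph{The total.} Adding the two parts,
\begin{equation}\label{eq:master}
E\|\hat\mu - \mu\|_r^r \leq \sum_{i \notin S}|\mu_i|^r + E\sum_{i \in S}(d_i \wedge t)^r + t^rE[V] + o(k_n\tau^r).
\end{equation}
By \eqref{eq:ball}, the first two terms sum to at most
\begin{equation}\label{eq:bias}
\sum_{i \notin S}|\mu_i|^r + |S|t^r \leq (1-\epsilon)^{-r}\sum_i(|\mu_i| \wedge t)^r \leq (1 + o(1))\,k_n\tau^r/u.
\end{equation}
By Lemma~\ref{lemma:false} and \eqref{eq:S}, the third is at most $(q/(1-q) + o(1))k_n\tau^r$. Thus
\[
\sup_{\mu \in \Theta_n}E\|\hat\mu - \mu\|_r^r \leq \frac{k_n\tau^r}{u}\left[1 + \frac{uq}{1-q} + o(1)\right],
\]
and Lemma~\ref{lemma:lower} completes the proof. \qed

\section{Proof of Theorem~\ref{theo:tight}}\label{app:tight}
We first check that both estimators satisfy
\begin{equation}\label{eq:little}
d_i \leq 1/\epsilon \quad \text{whenever } |y_i| > \hat t + \epsilon.
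\end{equation}
For hard thresholding $d_i = 0$. For the TN rule we may take $y_i > \hat t + \epsilon$, by symmetry. Put $x = \hat t - \hat\mu_i$ and $H = \phi(x)/\tilde\Phi(x)$. Lemma~\ref{lemma:squeeze} and \eqref{eq:tn} give $0 \leq d_i = y_i - \hat\mu_i \leq H$, so $\epsilon < y_i - \hat t = d_i - x \leq H - x$. Therefore
\[
\epsilon d_i \leq H(H - x) = 1 - {\rm Var}(Z \mid Z > x) \leq 1.
\]

Next let $W_k = \#\{i \in S : t_k \leq |y_i| \leq t_k + \epsilon\}$ and $W = \max_{k \leq n}W_k$. The density of $|y_i|$ is below $1$, so $E[W_k] \leq \epsilon|S| \leq k_n$. Apply \eqref{eq:bernstein} with $k_n$ in place of $k$. A union bound and \eqref{eq:scales} then give $E[W] \leq \epsilon(|S| + k_n) + 1 = o(k_n)$.

At least $T - W$ indices in $S$ fall under \eqref{eq:little}, so
\[
\sum_{i \in S}(d_i \wedge t)^r \leq (|S| - T + W)t^r + |S|\epsilon^{-r}.
\]
Inserting this in \eqref{eq:master} and using \eqref{eq:bias}, we obtain
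\[
E\|\hat\mu - \mu\|_r^r \leq k_n\tau^r/u + t^rE[V - T] + o(k_n\tau^r).
\]
By Lemma~\ref{lemma:false} and \eqref{eq:S},
\[
E[V - T] \leq \frac{2q-1}{1-q}E[T] + o(k_n) \leq \left[\frac{(2q-1)_+}{1-q} + o(1)\right]k_n.
\]
Lemma~\ref{lemma:lower} completes the proof. \qed

\end{document}
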